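# Instance-optimal copy complexity of quantum state cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, making one more copy of a $d$-dimensional state of rank $r$ with infidelity $\varepsilon$ takes $\Theta(rd/\varepsilon)$ input copies, as many as tomography. We find the cost for every spectrum. If the eigenvalues $p_1\ge\dots\ge p_d$ are known within a factor of two, the optimal $N\to N+1$ infidelity is $\min_k (Np_k+d)^{-1}\sum_j(1+Nkp_j)^{-1}$, up to universal constants and a $\mathrm{polylog}(d)$ rescaling of $N$. For low-rank states, the inverse of the largest eigenvalue takes the place of the rank. A typical mixed state can be cloned from a number of copies independent of the dimension. We also determine, up to constants and for any number of additional copies, how depolarizing noise lowers the worst-case cost.

---

*Introduction—* Quantum mechanics forbids exact copying of an unknown state [1], but it permits approximate copying when enough originals are supplied. For a family $\mathcal S$ of states on $\mathbb C^d$, $d\ge2$, the cost is described by
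$$
\mathrm{err}_{N,M}(\mathcal S)=\inf_{\mathcal T}\sup_{\rho\in\mathcal S}\left[1-F\big(\rho^{\otimes(N+M)},\mathcal T(\rho^{\otimes N})\big)\right],
$$
where $\mathcal T$ ranges over channels and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The copy complexity is the least $N$ for which this error is at most $\varepsilon$.

Werner solved the problem for pure states [2]. For states of rank at most $r$, Jeon, Sohn, and Oh [3] and Fanizza, Grinko, Scharnhorst, and Spilecki [4] recently obtained the copy complexity $\Theta(Mrd/\varepsilon)$, attained by cloning a random purification [5]. At $M=1$ this equals the cost of tomography. Both lower bounds use normalized projectors, and both detect a bad clone by its weight outside the support. That test gives nothing for a full-rank state.

Fei and Wang [6] found exact limiting fidelities for nondegenerate full-rank spectra and for projectors. They fix the dimension, the spectrum, and $M/N$ while $N\to\infty$, which leaves open how many copies a high-dimensional state needs. Other work treats structured pure states [7, 8] and classical distributions [9]. Reference [4] asks when cloning is as hard as learning.

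Here we determine which spectra are hard to clone, in the spirit of instance-optimal state certification [10]. For a probability vector $p_1\ge\dots\ge p_d$, let $\mathcal S(p)$ consist of all states whose $i$th largest eigenvalue lies in $[p_i/2,2p_i]$ for every $i$. The eigenbasis is unknown. Put $\Lambda=\lceil\log_2(2d)\rceil$ and
$$
\mathcal E_p(x)=\min_{1\le k\le d}\ \frac1{xp_k+d}\sum_{j=1}^d\frac1{1+xkp_j}.\tag{1}
$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $d$, $p$, and $N\ge1$,*
$$
c\,\mathcal E_p(\Lambda N)\le \mathrm{err}_{N,1}(\mathcal S(p))\le C\,\mathcal E_p(N/\Lambda^2).
$$
*If $p$ has total variation distance at least $1/8$ from uniform, the lower bound holds already for the states with spectrum exactly $p$.*

Let $N_p(\varepsilon)=\inf\{x:\mathcal E_p(x)\le\varepsilon\}$. By Theorem 1, this is the copy complexity up to a factor $O(\log^3d)$ and a constant rescaling of $\varepsilon$. The table lists some cases, up to constants.

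| Spectrum | Best $k$ | $\mathcal E_p(N)$ | $N_p(\varepsilon)$ |
|---|---|---|---|
| Any, of rank at most $d/2$ | $1$ | $d/(Np_1+d)$ | $d/(\varepsilon p_1)$ |
| Flat, kernel dimension $1\le z\le d/2$ | $d-z$ | $d(z+d/N)/(N+d^2)$ | $1/\varepsilon$ if $\varepsilon\gg z/d$; $zd/\varepsilon$ if $\varepsilon\ll z/d$ |
| $p_{d+1-j}\propto j^2$ | $\lceil d/2\rceil$ | $\min\{N^{-1/2},d^3/N^2\}$ | $\min\{\varepsilon^{-2},d^{3/2}\varepsilon^{-1/2}\}$ |
| Any, with $p_d\ge1/(2d)$ | $d$ | $d^2/[N(N+d^2)]$ | $\min\{1/\varepsilon,d/\sqrt\varepsilon\}$ |

The first row shows that the factor $r$ in the worst-case law is really $1/p_1$.

Our second result allows any $M$ and loses no logarithms. It describes the hard instances of Refs. [3, 4] under noise.

**Theorem 2.** *Let $0\le\eta\le1/2$ and $1\le r\le d/2$. Let $\mathcal S$ consist of the states $(1-\eta)P/r+\eta I/d$, with $P$ a rank-$r$ projector. For all $N,M\ge1$,*
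$$
\mathrm{err}_{N,M}(\mathcal S)=\Theta\!\left(\min\left\{1,\frac{Mrd}{N},\frac{M^2d^2}{\eta N(N+d^2)}\right\}\right).\tag{2}
$$
*Hence, for $\varepsilon$ below a universal constant, the copy complexity is*
$$
\Theta\!\left(\min\left\{\frac{Mrd}{\varepsilon},\frac{Md}{\sqrt{\eta\varepsilon}},\frac{M^2}{\eta\varepsilon}\right\}\right).
$$
*The same formulas with $r=d$ hold for the family of all states $\rho\ge\eta I/d$.*

*Spontaneous and stimulated copying—* We begin with a heuristic reading of Eq. (1). Suppose the input stimulates emission of a new particle into its $k$ dominant eigenvectors. Spontaneous emission then sends the particle to any given level $j$ with probability about $1/(Np_k+d)$. If $p_j=0$, this mistake is always visible. Otherwise it is partly hidden by the fluctuations of the original copies, which accounts for the factor $1/(1+Nkp_j)$. A small $k$ suppresses mistakes, while a large $k$ spreads them out and makes them harder to see.

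*Lower bound—* Without a kernel to test, we must detect a small excess of noise above the background of the target state.

*Proof sketch of lower bound.* We may take the cloner to be unitary covariant. For each pair of eigenvectors, conservation of the corresponding generator forces the output to gain noise whenever the population difference is amplified. This is a finite-copy analogue of the amplifier noise bound [11]. The cloner must put its additional particle somewhere, so a suitable weighted sum of these inequalities yields a statistic with a shifted mean.

A shifted mean does not yet bound the fidelity, because a rare event could cause the whole shift. We therefore prove the inequality with an arbitrary positive cutoff operator inserted, and construct a cutoff that makes the statistic bounded. Supplemental Material (SM) Section S2 gives the proof. ∎

*Upper bound—* Let $Y=d+\sum_{b\le N}(b,N{+}1)$, where $(b,N{+}1)$ swaps two registers. For a positive function $f$, put $Z=\operatorname{Tr}_{N+1}f(Y)$ and
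$$
\mathcal T_f(X)=\mathrm{Sym}\left[\sqrt{f(Y)}\,\big(Z^{-1/2}XZ^{-1/2}\otimes I\big)\sqrt{f(Y)}\right].\tag{3}
$$
Here $\mathrm{Sym}$ averages over conjugation by permutations. This map is a channel. It adds a box to the input Young diagram, and $f$ decides which rows are favored.

*Proof sketch of upper bound.* We bound the infidelity of $\mathcal T_f$ by an Efron–Stein argument [12] and apply the bound to three functions. The choice $f=1$ inserts a maximally mixed state at a random position, as in classical amplification by shuffling [9]. It has infidelity
$$
O\Big(\frac1d\operatorname{Tr}(I+Nd\rho)^{-1}\Big).\tag{4}
$$
The choice $f(y)=y$ has infidelity
$$
O\Big(\frac{\operatorname{Tr}\rho^{-1}}{N(N+d^2)}\Big).\tag{5}
$$
The third choice suppresses rows much shorter than $Np_k$. One of the three always attains the bound in Theorem 1, as shown in SM Section S3. ∎

*Relation with tomography—* Reference [3] converts tomography into cloning without using more copies. Our results show where this conversion is far from optimal.

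For the spectrum $(\frac12,\frac1{2r},\dots,\frac1{2r},0,\dots,0)$ with $r+1\le d/2$, cloning takes $d/\varepsilon$ copies up to logarithms. Tomography must still learn an unknown rank-$r$ projector, which takes $\Omega(rd/\varepsilon)$ copies [13]. For the family $\rho\ge I/(2d)$, cloning takes $O(1/\varepsilon)$ copies, while tomography takes $\Omega(d^2/\varepsilon)$ [14].

Dimension-independent cloning is also typical. For a Hilbert–Schmidt random state, the spectrum of $d\rho$ converges to the Marchenko–Pastur law [15]. The normalized trace in Eq. (4) therefore tends to $2/(1+\sqrt{1+4N})$. Thus $O(\varepsilon^{-2})$ copies suffice with probability tending to one as $d\to\infty$.

For a general criterion, fix $0<\gamma<1$ and set
$$
N_\gamma=\min\left\{\frac d{p_1},\ \frac1{d\,p_{\lceil(1-\gamma)d\rceil}}\right\}.
$$
Then $\mathcal E_p(x)\ge\gamma/4$ for $x\le N_\gamma$, and $\mathcal E_p(x)\le2\gamma$ for $x\ge N_\gamma/\gamma$ (SM Section S4). At constant accuracy, cloning is therefore expensive precisely when both terms are large. Reaching the tomographic cost $d^2$ requires, up to logarithms, that all eigenvalues be $O(1/d)$ and that a constant fraction be $O(1/d^3)$.

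*Conclusion—* We have characterized the cost of one additional copy for every spectrum, and the cost of any number of additional copies under depolarizing noise. Two questions remain open. We have not removed the logarithms from Theorem 1, and we have not extended it to growing $M$ for arbitrary spectra.

---

# Supplemental Material

The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. We write $\rho=\mathrm{diag}(p_1,\dots,p_d)$, $a_j=Np_j$, $n=N+M$, $\tau=\rho^{\otimes N}$, and $\sigma=\rho^{\otimes n}$.

## S1. Review of representation theory

We use the following standard facts [16].

**(R1) Generators.** On $(\mathbb C^d)^{\otimes n}$, let $E_{ij}=\sum_b|i\rangle\langle j|_b$ and $n_i=E_{ii}$. Then
$$
[E_{ij},E_{kl}]=\delta_{jk}E_{il}-\delta_{il}E_{kj},\qquad p_j\,\sigma E_{ij}=p_i\,E_{ij}\sigma .
$$

**(R2) Contents.** Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}\cong\bigoplus_\mu\mathrm{Sp}_\mu\otimes\mathrm V_\mu$. The content of a box is its column index minus its row index. The sum of all transpositions acts on sector $\mu$ as the total content $\mathrm{ct}(\mu)$. The Jucys–Murphy operators $J_b=\sum_{b'<b}(b',b)$ commute. The eigenvalue of $J_b$ is the content of the $b$th box of a standard tableau, so $J_b\ge1-d$. The centralizer of $\mathbb C[\mathrm S_{N-1}]$ in $\mathbb C[\mathrm S_N]$ is commutative.

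**(R3) An average.** The average of $N/(d+J_N)$ under conjugation by $\mathrm S_N$ is at most $d$. Indeed, let $\lambda^-$ range over the diagrams obtained from $\lambda$ by removing one box, whose content we call $c$. By the hook-content formula and Pieri's rule, the value of the average on sector $\lambda$ is
$$
\sum_{\lambda^-}\frac{N\dim\mathrm{Sp}_{\lambda^-}}{(d+c)\dim\mathrm{Sp}_\lambda}=\sum_{\lambda^-}\frac{\dim\mathrm V_{\lambda^-}}{\dim\mathrm V_\lambda}\le d .
$$

**(R4) Subgroups.** For $B\subseteq\{1,\dots,d\}$, the sectors of the subgroup $\mathrm U(B)$ are labeled by partitions $\lambda^B$. On such a sector, the block matrix $(E_{ii'})_{i,i'\in B}$ has eigenvalues among $\lambda^B_k+|B|-k$. This follows from the quadratic Casimir on $\overline{\mathbb C^B}\otimes\mathrm V_{\lambda^B}$. In particular, the block matrix is at most $\lambda_1^B+d$.

In the state $\sigma$, the variable $\lambda^B_1$ is distributed as the length of the longest weakly increasing subsequence with letters in $B$ of a word drawn from $p^{\otimes n}$ [17]. Let $p_B=\max_{i\in B}p_i$. For an integer $h\ge\max\{d,22np_B\}$, a union bound gives
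$$
\Pr(\lambda_1^B\ge h)\le\binom nh\binom{h+d-1}{h}p_B^h\le(4enp_B/h)^h\le2^{-h}.\tag{S1}
$$

## S2. Lower bound

Assume $1\le M\le N$. Let $\mathcal T$ have infidelity at most $\varepsilon$ on the unitary orbit of $\rho$. By concavity of fidelity, Haar averaging makes $\mathcal T$ covariant without increasing this error [3]. Put $\omega=\mathcal T(\tau)$.

Let $\mathcal A$ be the algebra of output operators commuting with every $n_i$. Covariance gives $\omega\in\mathcal A$. The state $\sigma$ is central in $\mathcal A$, so $\langle\cdot\rangle_\sigma$ is a trace on $\mathcal A$. Also $\|\sqrt\omega-\sqrt\sigma\|_2^2=2-2\sqrt F\le2\varepsilon$. Expanding $\sqrt\omega$ around $\sqrt\sigma$ gives, for Hermitian $X\in\mathcal A$,
$$
|\langle X\rangle_\omega-\langle X\rangle_\sigma|\le\langle X^2\rangle_\sigma+2\varepsilon(1+\|X\|).\tag{S2}
$$

Take a covariant Stinespring isometry $W$ for $\mathcal T$ [18], and let $\Gamma_{ij}$ be the generators on its environment. Then $W$ intertwines the input generators with $L_{ij}=E_{ij}+\Gamma_{ij}$. Brackets without a subscript denote expectations in $W\tau W^\dagger$. The operator $Q_i=n_i-L_{ii}$ counts the particles added to level $i$.

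For $p_i>p_j$, write $E=E_{ij}$, $t=t_{ij}=p_i/(p_i-p_j)$, and $s=s_{ij}=t-1$. Define
$$
\mathcal D_{ij}(G)=tE^\dagger GE+\frac{s^2}{t}EGE^\dagger-s\,(GEE^\dagger+E^\dagger EG).
$$
Since $[E,E^\dagger]=n_i-n_j$, this map preserves the Hermitian elements of $\mathcal A$.

**Lemma 1 (Amplifier inequality).** *For every positive $G\in\mathcal A$,*
$$
\langle G(Q_i-Q_j)\rangle\le\langle\mathcal D_{ij}(G)\rangle_\omega,\qquad\langle\mathcal D_{ij}(G)\rangle_\sigma=0 .
$$

For $G=I$, this is a linearized right-logarithmic-derivative Cramér–Rao bound [19]. Reference [3] uses conservation of the generators in the case $p_j=0$.

*Proof.* Write $L=L_{ij}$ and $\Gamma=\Gamma_{ij}$. By (R1) for the input, $p_j\langle LO\rangle=p_i\langle OL\rangle$ for every operator $O$. Hence
$$
\langle LO\rangle=t\langle[L,O]\rangle,\qquad\langle OL^\dagger\rangle=t\langle[O,L^\dagger]\rangle .
$$
We have $[L,G\Gamma^\dagger]=[E,G]\Gamma^\dagger-G(Q_i-Q_j)$. Substituting $\Gamma=L-E$ and using the first identity gives
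$$
0\le\langle\Gamma G\Gamma^\dagger\rangle=-t\langle G(Q_i-Q_j)\rangle+\langle O\Gamma^\dagger\rangle,\qquad O=sEG-tGE .
$$
This $O$ acts only on the output. The second identity therefore gives
$$
\langle O\Gamma^\dagger\rangle=\langle sOE^\dagger-tE^\dagger O\rangle=t\langle\mathcal D_{ij}(G)\rangle_\omega .
$$
This proves the inequality. The equality follows from the same calculation for the identity channel on $n$ copies, where $\Gamma=0$ and $Q_i=Q_j=0$. ∎

We now combine many pairs. Choose weights $w_{ij}\ge0$ supported on pairs with $p_i>0$ and $p_j\le\frac{16}{17}p_i$, so that $t_{ij}\le17$. Suppressing the indices $i,j$ inside sums, set
$$
R_0=\sum wE^\dagger E,\qquad R_1=\sum wsE^\dagger E,\qquad R_2=\sum wsEE^\dagger,
$$
$$
\mathcal L(G)=\sum w\,\mathcal D(G)=\sum w\Big(tE^\dagger GE+\frac{s^2}tEGE^\dagger\Big)-GR_2-R_1G.\tag{S3}
$$
Put $A=\mathcal L(I)=\sum w(E^\dagger E-\frac stEE^\dagger)$. Let $c_i=\sum_j(w_{ij}-w_{ji})$ and $\ell=\sum_ic_i(n_i-np_i)$. Finally, define the numbers
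$$
\Delta=M\sum w_{ij}(p_i-p_j),\qquad \bar R=\sum w_{ij}a_j,\qquad V=\sum w_{ij}^2(a_i+d)a_j+N\operatorname{Var}_{i\sim p}(c_i).
$$

**Lemma 2 (Moments).** *In the state $\sigma$, the operators $R_0,R_1,R_2$ have means $O(\bar R)$, and $A,\ell$ have mean zero. All five have variance $O(V)$.*

*Proof.* The statement about $\ell$ follows from $n\le2N$. Write $E^\dagger E=X_{ij}+n_j$ and $EE^\dagger=X_{ij}+n_i$, where $X_{ij}$ sums over all ways of exchanging one letter $i$ with one letter $j$ in a basis word. The $X_{ij}$ have mean zero, are mutually orthogonal under $\sigma$, and satisfy $\langle X_{ij}^2\rangle_\sigma=n(n-1)p_ip_j$. The means now follow from $sp_i=tp_j$. The exchange terms contribute variance $O(\sum w_{ij}^2a_ia_j)$.

For the remaining terms, use $\operatorname{Var}(\sum u_in_i)\le2\sum u_i^2a_i$. By Cauchy–Schwarz and $s^2a_i\lesssim a_j$,
$$
\sum_ja_j\Big(\sum_iw_{ij}\Big)^2+\sum_ia_i\Big(\sum_jw_{ij}s_{ij}\Big)^2\lesssim d\sum w_{ij}^2a_j.\tag{S4}
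$$
This is $O(V)$. ∎

Call $G\in\mathcal A$ a *cutoff at level $\xi$* if $0\le G\le I$ and
$$
\|\mathcal L(G)\|+\|\ell G\|=O(1),\qquad\langle I-G\rangle_\sigma+\langle\mathcal L(G)^2\rangle_\sigma=O(\xi).
$$

**Lemma 3 (From noise to infidelity).** *If $\Delta\le1$, $V=O(\xi)$, and a cutoff at level $\xi$ exists, then $\Delta\lesssim\xi+\varepsilon$.*

*Proof.* The operator $\ell_{\rm in}=\sum c_i(L_{ii}-a_i)$ has mean zero and variance at most $V$. We have $\sum c_iQ_i=\ell-\ell_{\rm in}+\Delta$. Summing Lemma 1 with weights $w_{ij}$ gives
$$
\Delta\langle G\rangle_\omega\le\langle\mathcal L(G)\rangle_\omega-\langle G\ell\rangle_\omega+\langle G\ell_{\rm in}\rangle .
$$
By Eq. (S2), both $\langle I-G\rangle_\omega$ and $|\langle\mathcal L(G)\rangle_\omega|$ are $O(\xi+\varepsilon)$. Cauchy–Schwarz then gives $|\langle G\ell_{\rm in}\rangle|=|\langle(I-G)\ell_{\rm in}\rangle|\lesssim\xi+\varepsilon$. Likewise $|\langle G\ell\rangle_\sigma|\lesssim\xi$, so Eq. (S2) yields $|\langle G\ell\rangle_\omega|\lesssim\xi+\varepsilon$. ∎

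**Theorem 3 (Lower bound for every spectrum).** *The lower bounds in Theorem 1 hold.*

*Proof.* First suppose that $p$ has total variation distance at least $1/8$ from uniform. Let $M=1$ and $\beta=\mathcal E_p(\Lambda N)\le1$. By Eq. (1), every $i$ satisfies
$$
S_i:=\sum_j\frac1{1+i\Lambda a_j}\ge\beta(\Lambda a_i+d).\tag{S5}
$$
Let $S_i'$ be the part of this sum with $p_j\le\frac{16}{17}p_i$. Call $i$ *active* if $p_i>0$ and $S_i'\ge S_i/8$. For active $i$ and $p_j\le\frac{16}{17}p_i$, set
$$
w_{ij}=\frac{\kappa\beta}{S_i'(1+i\Lambda a_j)}.
$$
All other weights are zero. The constant $\kappa\in(0,1]$ will be fixed last, and no implicit constant depends on it. Each active row of $w$ sums to $\kappa\beta$, and
$$
w_{ij}\le\min\Big\{\kappa\beta,\frac{8\kappa}{\Lambda a_i+d}\Big\},\qquad w_{ij}a_j\le\frac{8\kappa}{i\Lambda(a_i+d)}.\tag{S6}
$$

*Variance.* Since $\sum_{i\le d}1/i\le\Lambda$, Eq. (S6) gives
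$$
\bar R\le8\kappa,\qquad\sum w_{ij}^2(a_i+d)a_j\le8\kappa^2\beta .
$$
If $i$ is inactive and $p_i>0$, the terms with $a_j>\frac{16}{17}a_i$ make up at least $7/8$ of $S_i$. Thus $\beta d\le S_i\le2d/(i\Lambda a_i)$. Summing gives $\sum_{i\text{ inactive}}a_i\le2/\beta$. Now
$$
c_i-\kappa\beta=-\kappa\beta\,\mathbf 1[i\text{ inactive}]-\sum_kw_{ki}.
$$
Together with Eq. (S4), this proves $V\lesssim\kappa^2\beta$.

*Signal.* By the distance assumption, at least $d/8$ indices have $p_j<1/d$, and the indices with $p_i\ge17/(16d)$ carry mass at least $1/16$. Each index of the latter kind is active, because $S_i'$ contains the $\lceil d/8\rceil$ largest terms of $S_i$. Hence $\kappa\beta/272\le\Delta\le1$.

The remaining ingredient is proved in Section S5 A.

**Lemma 4.** *These weights admit a cutoff at level $\kappa^2\beta$.*

Lemma 3 gives $\kappa\beta\lesssim\kappa^2\beta+\varepsilon$. Taking $\kappa$ to be a small universal constant yields $\varepsilon\gtrsim\beta$.

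For arbitrary $p$, halve the last $\lfloor d/2\rfloor$ entries and normalize to obtain $p'$. Then $p/2\le p'\le2p$. So the orbit of $p'$ lies in $\mathcal S(p)$, and $\mathcal E_{p'}\ge\mathcal E_p/4$. With $u=\lceil d/2\rceil/d\in[\frac12,\frac23]$, the first $\lceil d/2\rceil$ entries of $p'$ carry mass at least $2u/(1+u)\ge u+1/8$. The first part therefore applies to $p'$. ∎

**Theorem 4 (Lower bound under noise).** *The lower bounds in Theorem 2 hold.*

*Proof.* It suffices to treat noisy projectors, since those of rank $\lfloor d/2\rfloor$ belong to the family $\rho\ge\eta I/d$. Let $\beta$ be the minimum in Eq. (2). It equals $1$ at $M=N$, and the error is nondecreasing in $M$, so we may assume $M\le N$. Note that $\beta\ge N^{-2}$.

Give every pair $i\le r<j$ the weight $w=\kappa\beta/(Md)$. Then $w\le\kappa\min\{1/d,r/N\}$. The coefficients $c_i$ take two values differing by $wd$, and
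$$
\kappa\beta/4\le\Delta\le1,\qquad\bar R\le wrN\eta,\qquad V\le2w^2N\eta(N+d^2)\le2\kappa^2\beta .
$$

Decompose the output into joint sectors $(\mu,\alpha,\alpha')$ of $\mathrm U(d)$, $\mathrm U(r)$, and $\mathrm U(d-r)$. On each sector,
$$
R_0=w\big(\mathrm{ct}(\mu)-\mathrm{ct}(\alpha)-\mathrm{ct}(\alpha')+r|\alpha'|\big),\qquad\ell=wd\big(|\alpha|-\langle|\alpha|\rangle_\sigma\big).
$$
Write $\tilde R=R_0-\langle R_0\rangle_\sigma$. Here $s$ and $t$ are the same for all pairs. Thus $R_1=sR_0$, $R_2-\langle R_2\rangle_\sigma=s(\tilde R+\ell)$, and $A=(\tilde R-s\ell)/t$.

Let $h=\lceil44(N/r+d)/\sqrt\kappa\rceil$ and $g(x)=\min\{1,(2-|x|)_+\}$. Define
$$
G=\mathbf 1[\mu_1\le h]\,g(\tilde R)\,g(\ell).
$$
Then $\|\ell G\|$ and $\|AG\|$ are $O(1)$. We have $2^{-h}\lesssim h^{-4}\le\kappa^2N^{-2}$. Equation (S1) and Chebyshev's inequality therefore give $\langle I-G\rangle_\sigma\lesssim\kappa^2\beta$.

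Each $E_{ij}$ or $E_{ij}^\dagger$ fixes $\mu$ and changes each of $\alpha,\alpha'$ by one box. On sectors with $\mu_1\le h$, these boxes have contents in $[-d,h]$. So $\tilde R$ and $\ell$ change by at most $\delta=O(wh)=O(\sqrt\kappa)$. Take $\kappa$ small enough that $\delta\le1/2$.

The operator $\Theta=\mathcal L(G)-AG$ preserves $\mu$ and commutes with $\mathrm U(r)\times\mathrm U(d-r)$, so it is block diagonal in the joint sectors. On a sector where $G$ takes the value $G_0$, it equals
$$
\sum w\Big(tE^\dagger(G-G_0)E+\frac{s^2}tE(G-G_0)E^\dagger\Big).
$$
It vanishes unless $\mu_1\le h$ and $\frac12\le\max\{|\tilde R|,|\ell|\}\le\frac52$. On the remaining sectors, its norm is at most a constant times
$$
\delta(R_0+R_2)\lesssim\delta(\bar R+1)\lesssim\frac{w^2N\eta(N+rd)}{\sqrt\kappa}+1\lesssim1 .
$$
Those sectors have probability $O(V)$ by Chebyshev's inequality. Hence $\|\mathcal L(G)\|=O(1)$ and $\langle\mathcal L(G)^2\rangle_\sigma=O(V)$.

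Thus $G$ is a cutoff at level $\kappa^2\beta$. Lemma 3 gives $\varepsilon\gtrsim\beta$ for small $\kappa$. ∎

## S3. Upper bound

In this section $n=N+1$. Put $Y=d+J_n$, $Y'=d+J_N$, $\pi=(N,n)$, and $Y^-=Y-\pi=\pi Y'\pi$. The operators $Y$ and $Y'$ commute, and $Y^-$ acts trivially on register $N$.

For a smooth function $\chi$, write $\chi[y,y']=(\chi(y)-\chi(y'))/(y-y')$, extended continuously to the diagonal. The relation $\pi Y=Y'\pi+I$ implies
$$
\chi(Y)-\chi(Y^-)=\pi\,\chi[Y,Y']=\chi[Y,Y']\,\pi.\tag{S7}
$$
For monomials this follows by induction and taking adjoints. The general case follows by interpolation.

Let $\mathbb E$ and $\mathbb E_j$ denote expectations in $\tau$ and $\tau\otimes|j\rangle\langle j|$. The operator $Z=\operatorname{Tr}_nf(Y)$ is a scalar on each input Schur–Weyl sector. Its mean is $\bar Z=\mathbb EZ=\sum_j\mathbb E_jf(Y)$.

**Lemma 5 (Error of $\mathcal T_f$).** *For any $K\subseteq\{j:p_j>0\}$, the infidelity of $\mathcal T_f$ on $\rho$ is at most a universal constant times*
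$$
\frac1{\bar Z}\sum_{j\notin K}\mathbb E_jf(Y)+\frac{\operatorname{Var}Z}{\bar Z^2}+\frac1{\bar Z^2}\sum_{j\in K}\frac{\mathbb E_jf(Y)^2+N\,\mathbb E_jf[Y,Y']^2}{a_j}.
$$
*If $K=\{1,\dots,d\}$, then $f(Y)^2$ may be replaced by $(f(Y)-a_j)^2$.*

*Proof.* Call the three terms $e_1,e_2,e_3$. We use the Bures distance $\sqrt{2-2\sqrt F}$. It contracts under channels and is at most the Hilbert–Schmidt distance between square roots.

Replacing $\tau$ by $Z\tau/\bar Z$ costs squared distance at most $\mathbb E(\sqrt{Z/\bar Z}-1)^2\le e_2$. The output then becomes $\bar Z^{-1}\mathrm{Sym}[\sqrt{f(Y)}(\tau\otimes I)\sqrt{f(Y)}]$. Replace $I$ here by the projector $\Pi_K$ onto the levels in $K$, and call the result $\omega'$. This removes a positive operator of trace $e_1$. By the Powers–Størmer inequality, the square root moves by at most $\sqrt{e_1}$. It remains to bound $\|\sqrt{\omega'}-\sqrt\sigma\|_2^2$.

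Define
$$
v_n=\bar Z^{-1}f(Y)\big(\sqrt\tau\otimes\Pi_K\rho^{-1/2}\big),
$$
and let $v_b$ be its conjugate by $(b,n)$. Since $\mathrm{Sym}[uX]=\mathrm{Sym}[Xu]$ for $u\in\mathbb C[\mathrm S_n]$, we have $\omega'=(\frac1n\sum_bv_b)\sqrt\sigma$. Thus $\omega'$ vanishes on $\ker\sigma$. It also commutes with every $n_i$, hence with $\sigma$. Using $|\sqrt x-1|\le|x-1|$, we obtain
$$
\|\sqrt{\omega'}-\sqrt\sigma\|_2\le\Big\|\frac1n\sum_bv_b-\sqrt\sigma\Big\|_2 .
$$
View the Hilbert–Schmidt space as a tensor product over registers. Let $P_b$ project its $b$th factor onto the unit vector $\sqrt\rho$. Split $v_b=P_bv_b+u_b$.

We have $P_nv_n=(Z_K/\bar Z)\sqrt\sigma$, where $Z_K=\operatorname{Tr}_n[f(Y)(I\otimes\Pi_K)]$. The operators $Z_K,Z,\tau$ commute, and $0\le Z_K\le Z$. For numbers $0\le x\le z$, one has $(x-1)^2\le2(z-1)^2+2(z-x)$. Hence $\|P_bv_b-\sqrt\sigma\|_2^2\le2e_1+2e_2$ for each $b$.

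For $b\ne b'$, commutativity of the projections gives
$$
|\langle u_b,u_{b'}\rangle|=|\langle(I-P_{b'})u_b,(I-P_b)u_{b'}\rangle|\le\|(I-P_N)v_n\|_2^2 .
$$
Consequently
$$
\Big\|\frac1n\sum_bu_b\Big\|_2^2\le\frac1N\|u_n\|_2^2+\|(I-P_N)v_n\|_2^2 .
$$
The bound $\|u_n\|_2\le\|v_n\|_2$ gives the first part of $e_3$. Replacing $Y$ by $Y^-$ in $v_n$ produces a vector fixed by $P_N$, so Eq. (S7) gives the second part.

If $K$ contains every level, use $\|u_n\|_2\le\|v_n-(N/\bar Z)\sqrt\sigma\|_2$ instead. ∎

The moments in Lemma 5 are controlled by a Stein-type identity.

**Lemma 6.** *We have $\mathbb E_jY=a_j+d$. If $\chi$ is nonnegative and nondecreasing, then*
$$
\mathbb E_j[(Y-d-a_j)\chi(Y)]\le2N\,\mathbb E_j\chi[Y,Y'],\tag{S8}
$$
$$
N\,\mathbb E\chi(Y')\le\sum_j\mathbb E_j[Y\chi(Y)],\tag{S9}
$$
$$
N\,\mathbb E_j[\chi(Y)/Y']\le d\,\mathbb E_j\chi(Y).\tag{S10}
$$

*Proof.* Symmetry of the first $N$ registers and Eq. (S7) give
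$$
\mathbb E_j[(Y-d)\chi(Y)]=N\,\mathbb E_j[\pi\chi(Y)]=a_j\,\mathbb E_j\chi(Y^-)+N\,\mathbb E_j\chi[Y,Y'].
$$
Here we used $\mathbb E_j[\chi(Y')\pi]=\operatorname{Tr}[\tau\chi(Y')|j\rangle\langle j|_N]=p_j\mathbb E_j\chi(Y^-)$.

Taking $\chi=1$ gives the mean. Since $\chi[Y,Y']\ge0$ commutes with $\pi$, Eq. (S7) gives $\mathbb E_j\chi(Y^-)\le\mathbb E_j\chi(Y)+\mathbb E_j\chi[Y,Y']$. With $a_j\le N$, this proves Eq. (S8). Summing the identity over $j$ proves Eq. (S9), because $\sum_ja_j\mathbb E_j\chi(Y^-)=N\mathbb E\chi(Y')$.

Finally, $\tau$ commutes with $\langle j|_n\chi(Y)|j\rangle_n$, and their product is positive and $\mathrm S_N$-invariant. We may therefore replace $N/Y'$ by its average, and (R3) gives Eq. (S10). ∎

For $f=1$, we have $Z=d$. Lemma 5 with $K=\{j:a_j\ge1/d\}$ proves Eq. (4).

For $f(y)=y$, we have $Z=N+d^2$, and Eq. (S8) gives $\mathbb E_j(Y-a_j)^2\le2N+d^2$. The last clause of Lemma 5 proves Eq. (5).

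The third cloner is described by the following lemma, proved in Section S5 B.

**Lemma 7 (Filtered cloner).** *Let $\theta\ge32\Lambda^2d$, $\phi(y)=y^\Lambda/(y^\Lambda+\theta^\Lambda)$, and $f(y)=y\phi(y)$. If $a_k\ge2\theta$, the infidelity of $\mathcal T_f$ is*
$$
O\Big(\frac{\Lambda^2}\theta\Big[\frac1k+\sum_j\frac1{1+ka_j}\Big]\Big).
$$

**Theorem 5 (Upper bound for every spectrum).** *The upper bound in Theorem 1 holds.*

*Proof.* Denote the nominal spectrum by $p^0$, so that the true eigenvalues lie in $[p_j^0/2,2p_j^0]$. Let $k$ attain the minimum defining $\mathcal E_{p^0}(N/\Lambda^2)$, and put $S=\sum_j(1+Nkp_j^0)^{-1}$. It suffices to achieve error $O\big(S/(Np_k^0/\Lambda^2+d)\big)$. There are three cases.

1. If $Np_k^0\le128\Lambda^2d$, Eq. (4) gives error $O(S/d)$.
2. If $Np_k^0>128\Lambda^2d$ and $S<1/(2k)$, then every $Nkp_j^0$ exceeds $1$. Hence $\sum_j1/(Np_j^0)\le2kS$. Equation (5) gives error $O(kS/N)$, which is $O(S/(Np_k^0))$.
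3. Otherwise, Lemma 7 with $\theta=Np_k^0/4$ gives error $O(\Lambda^2S/(Np_k^0))$.

In each case the channel depends only on $N$ and $p^0$. ∎

## S4. Relation with tomography

**Theorem 6 (Upper bound under noise).** *The upper bounds in Theorem 2 hold.*

*Proof.* If $\rho\ge\eta I/d$ with $\eta>0$, then $\operatorname{Tr}\rho^{-1}\le d^2/\eta$. Apply the cloner of Eq. (5) $M$ times in succession. Contractivity and the triangle inequality for Bures distance give error $O\big(M^2d^2/[\eta N(N+d^2)]\big)$.

The bound $O(Md^2/N)$ holds for all states [3–5]. It remains to prove $O(Mrd/N)$ for noisy projectors. We use the tomography-to-cloning circuit of Ref. [3], with $M$ prepared copies.

Perform a tomography measurement coherently. Controlled on its estimate $\hat\rho$, prepare the canonical purification of $\hat\rho^{\otimes M}$, and then undo the measurement. On a purified input, the result has overlap $\mathbb E_{\hat\rho}(\operatorname{Tr}\sqrt\rho\sqrt{\hat\rho})^M$ with a purification of the target. By Uhlmann's theorem and Bernoulli's inequality, the infidelity is at most $M\,\mathbb E_{\hat\rho}\|\sqrt\rho-\sqrt{\hat\rho}\|_2^2$.

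There is an $N$-copy estimator with $\mathbb E_{\hat\rho}\|\hat\rho-\rho\|_2^2\le4d/N$ for every state [17]. Replacing its output by the nearest state in our family at most doubles the distance. Within the family,
$$
\sqrt\rho-\sqrt{\hat\rho}=\frac{\rho-\hat\rho}{\sqrt{p_1}+\sqrt{p_d}},\qquad p_1\ge\frac1{2r}.
$$
The infidelity is therefore at most $32Mrd/N$. ∎

We also verify the constant-accuracy criterion in the main text. Let $j_*=\lceil(1-\gamma)d\rceil$. If $x\le N_\gamma$, then for every $k$ the prefactor in Eq. (1) is at least $1/(2d)$. At least $\gamma d$ terms have $j\ge j_*$, and each is at least $1/2$. Thus $\mathcal E_p(x)\ge\gamma/4$.

If $x\ge d/(\gamma p_1)$, the choice $k=1$ gives $\mathcal E_p(x)\le\gamma$. If $x\ge1/(\gamma dp_{j_*})$, the choice $k=d$ gives $\mathcal E_p(x)\le2\gamma$.

## S5. Proof of technical lemmas

### A. Proof of Lemma 4

Put $\xi=\kappa^2\beta$, and recall that $V=O(\xi)$ and $\bar R=O(1)$.

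*Construction.* Let $a_*=\max\{d,1/(\Lambda\beta)\}$. Partition the levels into
$$
B_0=\{i:a_i\le a_*\},\qquad B_q=\{i:2^{q-1}a_*<a_i\le2^qa_*\}\quad(1\le q\le\Lambda).
$$
These sets cover all levels, since Eq. (S5) gives $a_1\le d/(\Lambda\beta)$. Set
$$
h_q=\lceil44\cdot2^qa_*/\kappa\rceil,\qquad\bar w_0=\min\{\kappa\beta,8\kappa/d\},\qquad\bar w_q=\frac{16\kappa}{\Lambda2^qa_*}\quad(q\ge1).
$$
On the support of $w$ we have $a_j\le a_i$. So Eq. (S6) gives $w_{ij}\le\bar w_q$ whenever $i$ or $j$ lies in $B_q$. Moreover,
$$
\sum_q\bar w_q(h_q+d)=O(1).\tag{S11}
$$

The groups $\mathrm U(B_q)$ commute. Let $\Pi\in\mathcal A$ project onto the sectors with $\lambda_1^{B_q}\le h_q$ for all $q$. By Eq. (S1) and $\Lambda\le d$,
$$
\langle I-\Pi\rangle_\sigma\le\sum_q2^{-h_q}\lesssim\kappa^2/a_*^2\le\kappa^2\Lambda\beta/d\le\xi .
$$
Define
$$
H=\ell^2+\sum_{k=0}^2(R_k-\langle R_k\rangle_\sigma)^2,\qquad G=\Pi\,\mathbf 1[\Pi H\Pi\le1].
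$$
Then $G\in\mathcal A$ is a projector with $GHG\le I$. Therefore $\|\ell G\|\le1$ and $\|R_kG\|=O(1)$. Markov's inequality, the trace property, and Lemma 2 give
$$
\langle I-G\rangle_\sigma\le\langle I-\Pi\rangle_\sigma+\langle H\rangle_\sigma=O(\xi).
$$

*Operator norm.* By Eq. (S3), it remains to bound $\sum wE^\dagger GE$ and $\sum wsEGE^\dagger$. Both have the form $\sum_\alpha C_\alpha^\dagger GC_\alpha$, where $\alpha=(i,j)$ and $C_{ij}=\sqrt{z_{ij}}E_{ij}$. In the first case $z_{ij}=w_{ij}$, and in the second $z_{ij}=w_{ji}s_{ji}$. In both cases $z_{ij}=O(1/d)$, and $z_{ij}\le16\bar w_q$ for $i\in B_q$.

The norm is the supremum of $\|\sum C_\alpha^\dagger v_\alpha\|^2$ over vectors $v_\alpha=Gv_\alpha$ with $\sum\|v_\alpha\|^2=1$. Expand it as
$$
\sum_{\alpha,\alpha'}\langle C_{\alpha'}v_\alpha,C_\alpha v_{\alpha'}\rangle+\sum_{\alpha,\alpha'}\langle v_\alpha,[C_\alpha,C_{\alpha'}^\dagger]v_{\alpha'}\rangle .
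$$
By Cauchy–Schwarz, the first sum is at most $\|G\sum C_\alpha^\dagger C_\alpha G\|$. This is $O(1)$, because $\sum C_\alpha^\dagger C_\alpha$ is $R_0$ or $R_2$. With $u_{ij}=\sqrt{z_{ij}}v_{ij}$, the second sum equals
$$
\sum_j\sum_{i,i'}\langle u_{ij},E_{ii'}u_{i'j}\rangle-\sum_i\sum_{j,j'}\langle u_{ij},E_{j'j}u_{ij'}\rangle.\tag{S12}
$$
The block matrix with $(j,j')$ entry $E_{j'j}$ is a Jucys–Murphy operator, so it is at least $-d$. The subtracted term therefore contributes at most $d\max z_{ij}=O(1)$.

For fixed $j$, the first term in Eq. (S12) is $\sum_b\|\sum_i\langle i|_bu_{ij}\|^2$, the square of a seminorm. Split the index $i$ among the sets $B_q$. The triangle inequality, (R4), and $G\le\Pi$ bound this term by
$$
\Bigg(\sum_q\Big[16\bar w_q(h_q+d)\sum_{i\in B_q}\|v_{ij}\|^2\Big]^{1/2}\Bigg)^2\lesssim\sum_i\|v_{ij}\|^2 .
$$
The last step uses Cauchy–Schwarz and Eq. (S11). Summing over $j$ proves $\|\mathcal L(G)\|=O(1)$.

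*Second moment.* Write $X=\mathcal L(G)$ and $\bar G=I-G$, so that $X=A-\mathcal L(\bar G)$. By Eq. (S3),
$$
\mathcal L(\bar G)=\mathcal P-\bar GR_2-R_1\bar G
$$
with $\mathcal P\ge0$. Lemma 1 gives $\langle\mathcal P\rangle_\sigma=\langle\bar G(R_1+R_2)\rangle_\sigma$. Hölder's inequality for the trace $\langle\cdot\rangle_\sigma$ gives
$$
\langle|\bar GR_k|\rangle_\sigma\le\langle R_k\rangle_\sigma\langle\bar G\rangle_\sigma+\sqrt{\langle\bar G\rangle_\sigma\operatorname{Var}_\sigma R_k}=O(\xi).
$$
Hence $\langle|\mathcal L(\bar G)|\rangle_\sigma=O(\xi)$. Since $\|X\|=O(1)$,
$$
\langle X^2\rangle_\sigma\le\langle XA\rangle_\sigma+O(\xi)\le\tfrac12\langle X^2\rangle_\sigma+\tfrac12\langle A^2\rangle_\sigma+O(\xi).
$$
Lemma 2 now gives $\langle X^2\rangle_\sigma=O(\xi)$. ∎

### B. Proof of Lemma 7

*Scalar bounds.* Let $m=\max\{y,y'\}$. The functions $\phi(y)/y^\Lambda$ and $f(y)/y^{\Lambda+1}$ decrease. Bernoulli's inequality therefore gives
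$$
0\le\phi[y,y']\le\Lambda\phi(m)/m,\qquad0\le f[y,y']\le(\Lambda+1)\phi(m).\tag{S13}
$$
The second divided difference $D(y,y')=(f[y,y']-f'(y'))/(y-y')$ satisfies
$$
|D(y,y')|\lesssim\Lambda^2\phi(m)/m.\tag{S14}
$$
If $|y-y'|\ge m/2$, this follows from Eq. (S13). Otherwise it follows from $|f''(y)|\lesssim\Lambda^2\phi(y)/y$.

We also have $f(y)\ge y-\theta$ and $\phi(y)\le y/\theta$. Considering $y\ge\theta/2$ and $y<\theta/2$ separately, and using $2^\Lambda\ge2d$, gives
$$
\phi(y)\le\frac{2f(y)}\theta+\frac1{2d}.\tag{S15}
$$

*Moments.* From now on $m=\max\{Y,Y'\}$ and $f_j=\mathbb E_jf(Y)$. For $j\le k$ we have $f_j\ge a_j-\theta\ge\theta$. Thus $\bar Z=\sum_jf_j\ge k\theta$.

Equation (S9) gives $N\mathbb E\phi(Y')\le\bar Z$. Dividing Eq. (S15) by $y$ and using Eq. (S10) with $\chi=1$ then gives $N\mathbb E[\phi(Y')/Y']\le3\bar Z/\theta$.

When $Y\ge Y'$, we have $\phi(m)\le f(Y)/Y'$ and $\phi(m)/m\le\phi(Y)/Y'$. Equations (S10) and (S15) therefore yield
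$$
N\,\mathbb E_j\phi(m)\le\bar Z+df_j,\qquad N\,\mathbb E_j\frac{\phi(m)}m\le\frac{4\bar Z+2df_j}\theta.\tag{S16}
$$

Suppose $a_j\le d$. Applying Eq. (S8) with $\chi=\phi$ gives
$$
f_j\le2d\,\mathbb E_j\phi(Y)+2\Lambda N\,\mathbb E_j\frac{\phi(m)}m\le\frac{4d(\Lambda+1)}\theta f_j+1+\frac{8\Lambda\bar Z}\theta .
$$
The coefficient of $f_j$ on the right is at most $1/2$. Hence
$$
f_j\lesssim\Lambda\bar Z/\theta\qquad(a_j\le d).\tag{S17}
$$

For every $j$, use $f(Y)^2\le Yf(Y)$ and Eq. (S8) with $\chi=f$. Together with Eqs. (S13) and (S16), this gives
$$
\mathbb E_jf(Y)^2+N\,\mathbb E_jf[Y,Y']^2\lesssim\Lambda^2\big(\bar Z+(a_j+d)f_j\big)\lesssim\Lambda^2(\bar Z+a_jf_j).\tag{S18}
$$
The last step uses Eq. (S17) when $a_j\le d$.

*Normalization.* The operator $Z^-=\operatorname{Tr}_nf(Y^-)$ acts trivially on register $N$. The projections from Lemma 5 satisfy $I-\prod_bP_b\le\sum_b(I-P_b)$. Applying this to $Z\sqrt\tau$ gives
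$$
\operatorname{Var}Z\le N\,\mathbb E(Z-Z^-)^2 .
$$
Write $D=D(Y,Y')$. Using Eq. (S7), $\operatorname{Tr}_n\pi=I$, and $\pi Y=Y'\pi+I$, we find
$$
Z-Z^-=f'(Y')+\operatorname{Tr}_n[\pi(Y-Y')D]=f'(Y')+\operatorname{Tr}_nD+[Y',\operatorname{Tr}_n(\pi D)].
$$
The commutator vanishes by (R2), since both of its entries come from the centralizer of $\mathbb C[\mathrm S_{N-1}]$ in $\mathbb C[\mathrm S_N]$.

Kadison's inequality gives $(\operatorname{Tr}_nD)^2\le d\operatorname{Tr}_nD^2$. Equations (S13), (S14), and (S16) then imply
$$
\operatorname{Var}Z\lesssim\Lambda^2N\,\mathbb E\phi(Y')+\frac{\Lambda^4d}\theta\sum_jN\,\mathbb E_j\frac{\phi(m)}m\lesssim\Lambda^2\bar Z+\frac{\Lambda^4d^2}{\theta^2}\bar Z\lesssim\Lambda^2\bar Z.\tag{S19}
$$

Finally, apply Lemma 5 with $K=\{j:a_j\ge1/k\}$. By Eqs. (S17)–(S19) and $\bar Z\ge k\theta$, the infidelity is at most a constant times
$$
\frac\Lambda\theta\,\#\{j:a_j<1/k\}+\frac{\Lambda^2}{k\theta}\Big(1+\sum_{j\in K}\frac1{a_j}\Big)\lesssim\frac{\Lambda^2}\theta\Big[\frac1k+\sum_j\frac1{1+ka_j}\Big].\qquad∎
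$$
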